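\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\p}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mom}[1]{[\![#1]\!]}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codeg}{codeg}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Random Geometric Graphs Synchronize as Soon as They Are Connected, in Dimension at Least $6\log n/\log\log\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A network of identical Kuramoto oscillators is globally synchronizing when its only stable states are the synchronized ones. For the random geometric graph on $n$ uniform points of $\Sp$ with edge probability $p$, this is known when $np$ and $d$ exceed large multiples of $\log n$ and $\log(1/p)$, respectively.

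We find the exact threshold for every $d\ge 6\log n/\log\log\log n$. With probability tending to one, the graph becomes globally synchronizing at the radius at which its last isolated vertex disappears, and it remains so at all larger radii. This range contains dimensions $d=o(\log n)$, in which the spectral gap at the threshold tends to zero. To treat them we prove a synchronization criterion that uses the geometry of the sphere in place of strong expansion.
\end{abstract}

\section{Introduction}

Weakly coupled oscillators, from pacemaker cells to electric generators, often settle into a common rhythm. The standard description of this effect is due to Kuramoto \cite{Kur}. For identical oscillators placed on the vertices of a graph $G$ with adjacency matrix $A=(a_{ij})$, the phases obey
\[
\frac{d\theta_i}{dt}=-\sum_{j=1}^n a_{ij}\sin(\theta_i-\theta_j).
\]
Up to a change of time scale, this is the gradient flow of
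\begin{equation}\label{eq:energy}
E_G(\theta)=\sum_{i,j}a_{ij}\bigl(1-\cos(\theta_i-\theta_j)\bigr).
\end{equation}
If $G$ is connected, the global minima of $E_G$ are the states in which all phases agree. The graph is called globally synchronizing if there are no other stable states. Connectivity is necessary for this, and long cycles show that it is not sufficient.

\subsection{Synchronization on random graphs}

For Erd\H{o}s--R\'enyi graphs, connectivity turns out to be the only obstacle. After the work of Ling, Xu and Bandeira \cite{LXB} and of Kassabov, Strogatz and Townsend \cite{KST}, Abdalla et al.\ \cite{ABKSST} proved that $G(n,p)$ is globally synchronizing with high probability when $np\ge(1+\varepsilon)\log n$. Jain, Mizgerd and Sawhney \cite{JMS} then showed that the random graph process synchronizes from the moment it is connected.

The geometric model $G(n,p,d)$ joins those pairs among $n$ uniform points of $\Sp$ that lie within a given distance, chosen so that each edge has probability $p$. Abdalla, Bandeira and Invernizzi \cite{ABI} proved that it is globally synchronizing with high probability in two regimes:
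\[
np=\Omega(\log^2n),\ \ d=\tilde\Omega(n^2p^2),\qquad\text{and}\qquad np=\Omega(\log^{10}n),\ \ d=\Omega(\log^3n).
\]
They suggested that connectivity should again be the only obstacle, and they asked about monotonicity in $p$ and about smaller dimensions. The strongest guarantee we know of is due to Fernandez and Zhu \cite{FZ}. It requires
\begin{equation}\label{eq:FZ}
np\ge C\log n,\qquad d\ge C\log(1/p),
\end{equation}
for a large constant $C$ and $p$ below a small constant. Both papers show that the graph is a nearly regular spectral expander. In very low dimension the picture is different. Sparse geometric graphs on the circle have stable twisted states \cite{DFG}, and the convergence result of \cite{DGH} on $\mathbb S^2$ is restricted to initial data close to a smooth profile.

We improve both conditions in \eqref{eq:FZ}. The first is replaced by a condition that is also necessary, and the second is relaxed beyond the range in which the graph is an expander. Keep the points fixed, let the radius grow, and write $G_p$ for the graph with edge probability $p$.

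\begin{theorem}[Simplified statement of the main result]\label{thm:simple}
Let $d=d(n)$ and $n\to\infty$.
\begin{enumerate}
\item Suppose that $d\ge 6\log n/\log\log\log n$. With high probability, simultaneously for all $p\in(0,1]$, the following are equivalent: $G_p$ is globally synchronizing; $G_p$ is connected; $G_p$ has no isolated vertex. If $np=\log n+t+o(1)$ with $t$ fixed, then
\[
\p(G_p\text{ is globally synchronizing})\longrightarrow\exp(-e^{-t}).
\]
\item Suppose that $d\ge 31\log n/\log\log n$. With high probability, $G_p$ is globally synchronizing for all $p$ with $np\ge\exp((\log n)^{1/6})$.
\end{enumerate}
\end{theorem}

In its range of dimensions, the first part confirms the suggestion of \cite{ABI} and gives monotonicity in $p$ along a typical sample. The limit law follows from the equivalence and from Hu's limit law for connectivity \cite{Hu}. The full statement, Theorem \ref{thm:main}, allows every $d$ above an absolute constant, subject to a lower bound on $p$. It contains the range \eqref{eq:FZ} up to the values of the constants, although our failure probability is only $o(1)$, while that of \cite{FZ} is polynomially small. We do not claim that our conditions on $d$ are optimal, and we prove nothing about sparse graphs in bounded dimension.

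Two difficulties have to be overcome. The first is that at the connectivity threshold the degrees are far from equal, and the term $\sqrt{np\log n}$ in the spectral bound of \cite{FZ} is as large as the mean degree. We follow the decoupling approach of \cite{FZ}, but we decouple a second time, as in Vershynin's treatment of matrices with independent columns \cite[Theorem 5.62]{Ver}. This lets us exploit the fact that different caps barely overlap. Vertices of atypical degree are handled separately, as is done for Erd\H{o}s--R\'enyi graphs in \cite{HKP,JMS}.

The second difficulty is that for $d=o(\log(1/p))$ the spectral gap tends to zero, so the expansion criteria of \cite{KST,ABKSST,McR} do not apply. Here we borrow the method of Lawson and Simons \cite{LS}, who averaged a second variation over the conformal vector fields of the sphere. Xin \cite{Xin} used it for harmonic maps and Cheng \cite{Cheng} for the Ginzburg--Landau equation. A state on a graph cannot be differentiated, so we differentiate a polynomial approximation of its local mean field. Most of the work goes into controlling the region where this field almost vanishes.

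\subsection*{Notation}
Throughout, $d\ge3$ and $\mu$ is the uniform probability measure on $\Sp$. We write $\mu(F)=\int F\,d\mu$, $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$ and $\ii=\sqrt{-1}$. Spaces of complex functions are regarded as real Hilbert spaces, with the real part of the usual inner product. The symbol $\|\cdot\|$ denotes a Hilbert space norm or an operator norm, and $\one_J$ is the indicator of $J$ or multiplication by it. For a random variable $\xi$ we put $\mom{\xi}_q=(\Ex|\xi|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants. ``With high probability'' means with probability tending to one as $n\to\infty$, uniformly in $d$.

\section{Preliminaries on the Kuramoto Model}

We encode a state by the unit complex numbers $u_j=e^{\ii\theta_j}$.

\begin{definition}
A state is \emph{stable} if the gradient of \eqref{eq:energy} vanishes there and the Hessian is positive semidefinite. A graph is \emph{globally synchronizing} if every stable state is constant.
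\end{definition}

This property implies that all local minima are constant, which is the definition in \cite{ABI}. It also implies that almost every trajectory converges to a constant state \cite[Lemma A.1]{GLPR}. A disconnected graph has none of these properties, so our results hold for each of the three definitions.

Let $G$ be a simple graph on $[n]$ without isolated vertices. Put $\pi_i=\deg_i/\sum_j\deg_j$, and let
\[
(Tf)_i=\frac1{\deg_i}\sum_ja_{ij}f_j .
\]
Then $T$ is a self-adjoint contraction of $\ell^2(\pi)$. Functions on the vertices are measured in $\ell^2(\pi)$.

\begin{lemma}\label{lem:stable}
Let $u$ be stable and $w=Tu$. Then $w_i=\lambda_iu_i$ with $0\le\lambda_i\le1$, and
\begin{equation}\label{eq:stab}
\langle v,Tv\rangle\le\sum_i\pi_i\lambda_i|v_i|^2\qquad\text{whenever } v_i\in \ii u_i\mathbb R\text{ for all }i.
\end{equation}
Moreover, for every complex $z\ne0$,
\begin{equation}\label{eq:proj}
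\bigl|u_i-z/|z|\bigr|\le 2|w_i-z|/|z|.
\end{equation}
\end{lemma}

\begin{proof}
The gradient vanishes exactly when every $\lambda_i=\bar u_iw_i$ is real. The Hessian condition reads $\sum a_{ij}\cos(\theta_i-\theta_j)(y_i-y_j)^2\ge0$ for real $y$, which is \eqref{eq:stab} for $v_i=\ii u_iy_i$. Taking $y$ supported on one vertex gives $\lambda_i\ge0$, so $\lambda_i=|w_i|\le1$. Finally,
$\bigl||z|u_i-z\bigr|\le\bigl||z|-\lambda_i\bigr|+|w_i-z|\le2|w_i-z|$.
\end{proof}

We shall use two sufficient conditions for synchronization. The first is a weak form of McRae's criterion \cite{McR}, and we include a short proof.

\begin{proposition}\label{prop:expander}
Let $\Pi$ be the orthogonal projection of $\ell^2(\pi)$ onto the constants. If $\|T-\Pi\|\le1/6$, then $G$ is globally synchronizing.
\end{proposition}

\begin{proof}
Let $u$ be stable and $z=\sum\pi_iu_i$. Adding \eqref{eq:stab} for $v=\ii u\re u$ and $v=\ii u\im u$ gives
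\[
|z|^2+\tfrac16\ge\langle u,Tu\rangle\ge\sum_{i,j}\pi_iT_{ij}\cos^2(\theta_i-\theta_j)=\tfrac12+\tfrac12\langle u^2,Tu^2\rangle\ge\tfrac5{12}.
\]
Hence $|z|\ge1/2$. By \eqref{eq:proj},
$\|u-z\|\le\|u-z/|z|\|\le4\|Tu-z\|\le\frac23\|u-z\|$, so $u$ is constant.
\end{proof}

The second condition compares $T$ with an operator on the sphere. Let $\mathsf H_l\subset L^2(\mu)$ be the space of complex spherical harmonics of degree $l$, and let $\cH_\ell=\mathsf H_0\oplus\dots\oplus\mathsf H_\ell$. We refer to \cite{AH} for the standard facts about these spaces.

\begin{definition}\label{def:sample}
Let $K$ be the operator on $\cH_\ell$ that multiplies $\mathsf H_l$ by a real number $k_l$, where $k_0=1$. A graph without isolated vertices is an \emph{$\varepsilon$-sample of $K$} if there are points $x_1,\dots,x_n\in\Sp$ such that the evaluation map $S:\cH_\ell\to\ell^2(\pi)$, $(SF)_i=F(x_i)$, and the measure $\nu=\sum_i\pi_i\delta_{x_i}$ satisfy:
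\begin{enumerate}
\item[(S1)] $\|S^*S-I\|\le\varepsilon$;
\item[(S2)] $\|T-SKS^*\|\le\varepsilon$;
\item[(S3)] $|\nu(P_1>0,\,P_2>0)-\mu(P_1>0,\,P_2>0)|\le\varepsilon$ for all real polynomials $P_1,P_2$ on $\mathbb R^d$ of degree at most $8\ell$.
\end{enumerate}
\end{definition}

For $\ell=0$ this says only that $\|T-\Pi\|\le\varepsilon$. The next theorem allows the spectral gap to be small.

\begin{theorem}\label{thm:criterion}
There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$, $d\ge L^6$, $1\le\ell\le d^{1/3}$ and $L^{-3/7}\le\gamma<1$. Suppose that
\[
0<k_l\le(1-\gamma)k_{l-1}\qquad(1\le l\le\ell).
\]
Then every $e^{-L/9}$-sample of $K$ is globally synchronizing.
\end{theorem}

Theorem \ref{thm:criterion} is proved in Section \ref{sec:low}. We first show that random geometric graphs are samples in this sense.

\section{The Random Geometric Graph Process on the Sphere}\label{sec:rgg}

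\begin{definition}
Let $X_1,\dots,X_n$ be independent with law $\mu$. For $p\in(0,1]$, let $\tau=\tau(p)$ be such that the caps $C_x=\{y\in\Sp:\langle x,y\rangle\ge\tau\}$ have measure $p$. The graph $G_p$ joins distinct $i,j\in[n]$ when $\langle X_i,X_j\rangle\ge\tau$. We call $p$ \emph{admissible} if
\begin{equation}\label{eq:adm}
p^{-5/d}\le L(p):=\min\{\log(np),\,d^{1/6}\}.
\end{equation}
\end{definition}

For $np>e$, admissibility means that
\[
d\ge\frac{5\log(1/p)}{\log\log(np)}\qquad\text{and}\qquad d\log d\ge30\log(1/p).
\]
If $p$ is admissible, then so is every larger value.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $d_0$ such that, for $d\ge d_0$, the following holds with high probability. For every admissible $p$, the graph $G_p$ is globally synchronizing if and only if it has no isolated vertex.
\end{theorem}

Only the ``if'' direction needs a proof. We split it according to whether $\tau$ is below or above a small absolute constant $\tau_0\in(0,1)$, which is chosen at the end of this section. From now on $n$ is large, and
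\[
\Lambda=\log n,\qquad D=np,\qquad p_0=(\Lambda-\log\Lambda)/n .
\]
The operator on $L^2(\mu)$ with kernel $p^{-1}\one_{\{\langle x,y\rangle\ge\tau\}}$ multiplies each $\mathsf H_l$ by a number $k_l\in[-1,1]$, and $k_0=1$. Set
\[
\ell=\begin{cases}0&\text{if }\tau\le\tau_0,\\ \lfloor d^{1/3}\rfloor&\text{if }\tau>\tau_0,\end{cases}
\qquad \eta=\sup_{l>\ell}|k_l|,
\]
and let $K$ be the restriction of this operator to $\cH_\ell$. All these objects depend on $p$. The following proposition contains all the probabilistic input.

\begin{proposition}\label{prop:sample}
There is an absolute constant $C_1$, independent of $\tau_0$, such that the following holds with high probability. Every graph without isolated vertices that occurs at an admissible parameter equals $G_p$ for some admissible $p\ge p_0$ at which $G_p$ is a $C_1(\eta+D^{-1/8})$-sample of $K$.
\end{proposition}

We begin with caps. Let $\Psi(t)$ be the $\mu$-probability that the first coordinate is at least $t$. That coordinate has density proportional to $(1-t^2)^{(d-3)/2}$, so $\Psi$ is log-concave. We also have
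\begin{equation}\label{eq:cap}
\Psi(t)\le\tfrac12(1-t^2)^{(d-1)/2}\qquad(0\le t\le1),
\end{equation}
as one sees by writing $t=\cos\varphi$ and substituting $\sin\alpha=\sin\varphi\sin\beta$ in $\int_0^\varphi\sin^{d-2}\alpha\,d\alpha$. If $p\ge p_0$ and $\tau>\tau_0$, then \eqref{eq:cap} gives $d\le1+2\Lambda/\tau_0^2$. Hence, for every $p\ge p_0$ and $n$ large in terms of $\tau_0$,
\begin{equation}\label{eq:dim}
N:=\dim_{\mathbb C}\cH_\ell\le(d+1)^{8\ell}\le\exp(\Lambda^{2/5}).
\end{equation}
This is the only way in which $\tau_0$ enters the proof of Proposition \ref{prop:sample}.

Call $x,y\in\Sp$ \emph{close} if $\|x-y\|\le\rho:=\Lambda^{-1/10}$, and put $\kappa=\exp(-\Lambda^{4/5}/9)$.

\begin{lemma}\label{lem:caps}
Suppose that $\Lambda^2/n$ is admissible.
\begin{enumerate}
\item[(a)] A uniform point is close to a given point with probability at most $n^{-10}$.
\item[(b)] If $p\le2\Lambda^2/n$ and $x,y$ are not close, then $\mu(C_x\cap C_y)\le\kappa p$.
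\item[(c)] With high probability, $G_{p_0}$ has an isolated vertex.
\end{enumerate}
\end{lemma}

\begin{proof}
Admissibility gives $(n/\Lambda^2)^{5/d}\le2\log\Lambda$, so $d\ge\Lambda/\log\log\Lambda$. By \eqref{eq:cap}, the probability in (a) is at most $\rho^{d-1}\le n^{-10}$.

In (b) we have $\tau>0$, and we may assume $x\ne-y$. A point $z\in C_x\cap C_y$ satisfies $\langle z,x+y\rangle\ge2\tau$, while $\|x+y\|\le2(1-\rho^2/4)^{1/2}$. Thus $\mu(C_x\cap C_y)\le\Psi(a\tau)$ with $a=1+\rho^2/8$. Log-concavity and $\Psi(0)=1/2$ give $2\Psi(a\tau)\le(2p)^a$. Therefore $\Psi(a\tau)\le p(2p)^{\rho^2/8}\le\kappa p$.

For (c), a given vertex is isolated with probability $(1+o(1))\Lambda/n$. By (a) and (b), two given vertices are both isolated with probability at most
$n^{-10}+(1-2p_0+\kappa p_0)^{n-2}=(1+o(1))\Lambda^2/n^2$. Chebyshev's inequality finishes the proof.
\end{proof}

The next lemma shows that vertices of atypical degree make up a small fraction of every neighbourhood.

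\begin{lemma}\label{lem:degrees}
Let $\cB=\{i:|\deg_i-D|>D^{7/8}\}$. With high probability, the following hold for all admissible $p\ge p_0$.
\begin{enumerate}
\item[(a)] All degrees are at most $10D$, and $|\cB|\le ne^{-\sqrt\Lambda}$. If $D>\Lambda^2$, then $\cB$ is empty.
\item[(b)] Every vertex $i$ has at most $\deg_i/\sqrt\Lambda$ neighbours in $\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an integer $m$ with $\lfloor np_0\rfloor\le m<n$, let $\deg^-$ and $\deg^+$ be the degrees in $G_{m/n}$ and $G_{(m+1)/n}$. Call $j$ \emph{low} if $\deg_j^-<m-m^{7/8}/2$, \emph{high} if $\deg_j^+>m+m^{7/8}/2$, and \emph{suspect} if it is low or high. When $m\le D\le m+1$, every vertex of $\cB$ is suspect. By Chernoff's inequality, a vertex is suspect with probability at most $2\exp(-cm^{3/4})$, and $\deg_j^+\ge10m$ with probability at most $e^{-10m}$. A union bound over $j$ and $m$ gives the degree bound and excludes suspects for $m\ge\Lambda^2-1$. For the remaining values of $m$, Markov's inequality bounds the number of suspects. This proves (a).

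For (b) we may assume that $m\le\Lambda^2$ and that $\Lambda^2/n$ is admissible. By Lemma \ref{lem:caps}(a) we may also discard the event that two sample points are close. Put $s_0=\lceil\sqrt\Lambda\rceil$. If (b) fails, then for some $m$ and some $1\le s\le s_0$ there are distinct vertices $j_0,\dots,j_s$ such that
\begin{itemize}
\item $j_1,\dots,j_s$ are suspect and adjacent to $j_0$ in $G_{(m+1)/n}$;
\item either $s=s_0$ or $\deg^-_{j_0}\le s\sqrt\Lambda$.
\end{itemize}
The expected number of tuples with the required adjacencies is at most $n(m+1)^s$. Fix a tuple, condition on its positions, no two of them close, and prescribe which of $j_1,\dots,j_s$ are high and which are low. Let $\mathcal C_a$ be the cap around $X_{j_a}$ of measure $(m+1)/n$ if $a\ge1$ and $j_a$ is prescribed to be high, and of measure $m/n$ otherwise. Let $N_a$ count the other $n-s-1$ points that fall in $\mathcal C_a$.

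Let $t_0,\dots,t_s\le1$. The functions $\exp(\sum_at_a\one_{\mathcal C_a})$ and $1+\sum_a(e^{t_a}-1)\one_{\mathcal C_a}$ agree outside the pairwise intersections of the caps. On these intersections the first exceeds the second by at most $e^{s+1}+s$. By Lemma \ref{lem:caps}(b), the integral of the excess is at most $(e^{s+1}+s)(s+1)^2\kappa(m+1)/n\le1/n$. Since $(n-s-1)\mu(\mathcal C_a)=m+O(1)$, we obtain
\[
\Ex\exp\Bigl(\sum_at_aN_a\Bigr)\le C^{s}\exp\Bigl(m\sum_a(e^{t_a}-1)\Bigr).
\]
For $a\ge1$, a high vertex has $N_a\ge m+m^{7/8}/3$ and a low vertex has $N_a\le m-m^{7/8}/3$. Take $t_a=\pm m^{-1/8}/6$ accordingly. In the exponential Markov inequality each such index contributes a factor at most $\exp(-m^{3/4}/36)$.

If $s<s_0$, take $t_0=-\log m$, which contributes $e^{1-m}m^{s\sqrt\Lambda}$. Since $ne^{-m}\le e\Lambda$, the total probability for this pair $(m,s)$ is at most
\[
ne^{1-m}\Bigl(Cm^{1+\sqrt\Lambda}e^{-m^{3/4}/36}\Bigr)^s\le\exp(-c\Lambda^{3/4}).
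\]
If $s=s_0$, take $t_0=0$, which gives the bound $n\exp(-c\Lambda^{5/4})$. There are at most $\Lambda^3$ pairs $(m,s)$, so (b) follows.
\end{proof}

We turn to the spectrum, and fix $q=2\Lambda$. The matrix Rosenthal inequality \cite[Theorem A.1]{CGT}, applied to rank-one summands, says that a random matrix $Q$ with at most $n$ columns and independent rows $Q_j$ satisfies
\begin{equation}\label{eq:rosenthal}
\mom{\,\|Q\|\,}_q\le\|\Ex Q^TQ\|^{1/2}+C\sqrt q\,\mom{\max_j\|Q_j\|}_q .
\end{equation}
The following consequence is a variant of \cite[Theorem 5.62]{Ver}, with the same decoupling proof.

\begin{lemma}\label{lem:gram}
Let $z_1,\dots,z_m$, $m\le n$, be independent bounded random vectors in a real Hilbert space. Let $\Gamma$ be their Gram matrix, let $b$ be the largest Euclidean norm of a row of $\Gamma$, and let $\Sigma=\sum_j\Ex\,z_j\otimes z_j$. Then
\[
\mom{\,\|\Gamma\|\,}_q\le C\bigl(\|\Sigma\|+\sqrt q\,\mom{b}_q\bigr).
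\]
\end{lemma}

\begin{proof}
The diagonal part of $\Gamma$ has norm at most $b$. The off-diagonal part is the average of $4\,\one_J\Gamma\one_{J^c}$ over all $J\subset[m]$. Fix $J$ and condition on the vectors $z_k$ with $k\notin J$. The block $Q=\Gamma_{J,J^c}$ then has independent rows, each of norm at most $b$, and the conditional mean of $Q^TQ$ has norm at most $\|\Sigma\|\,\|\Gamma_{J^c,J^c}\|$. Apply \eqref{eq:rosenthal} conditionally and use Minkowski's inequality. With $x=\mom{\,\|\Gamma\|\,}_q$ this gives $x\le4(\|\Sigma\|x)^{1/2}+C\sqrt q\,\mom b_q$, and the claim follows.
\end{proof}

Define $V:\cH_\ell\to\mathbb C^n$ by $(VF)_i=F(X_i)/\sqrt n$, where $\mathbb C^n$ has the Euclidean norm.

\begin{lemma}\label{lem:spectral}
For each admissible $p\ge p_0$, with probability at least $1-n^{-10}$,
\[
\|A/D-VKV^*\|\le C(\eta+D^{-1/8}).
\]
\end{lemma}

\begin{proof}
Let $Z_l$ be the kernel of the projection onto $\mathsf H_l$, so that $\sum_{l\le\ell}|Z_l(x,y)|\le N$. The operator with kernel
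\[
R(x,y)=p^{-1}\one_{\{\langle x,y\rangle\ge\tau\}}-\sum_{l\le\ell}k_lZ_l(x,y)
\]
has norm $\eta$. The matrix $A/D-VKV^*$ has off-diagonal entries $R(X_i,X_j)/n$, and its diagonal entries have size at most $N/n$. We claim that for every fixed $J\subset[n]$, the matrix $B=(R(X_i,X_j)/n)_{i\in J,\,j\notin J}$ satisfies
\begin{equation}\label{eq:B}
\mom{\,\|B\|^2}_q\le C(\eta^2+D^{-1/4}).
\end{equation}
The lemma follows from \eqref{eq:B} by averaging over $J$ as in the previous proof and applying Markov's inequality, since $e^{-5q}=n^{-10}$.

Let $\Gamma$ be the Gram matrix of the $n$ vectors $R(X_i,\cdot)/\sqrt n\in L^2(\mu)$. For these vectors $\|\Sigma\|=\eta^2$. Given $(X_i)_{i\in J}$, the columns of $B$ are independent, and for them $\Sigma=(|J^c|/n)\Gamma_{J,J}$. Two applications of Lemma \ref{lem:gram} yield
\begin{equation}\label{eq:twice}
\mom{\,\|B\|^2}_q\le C\bigl(\eta^2+\sqrt q\,\mom{b_1}_q+\sqrt q\,\mom{b_2}_q\bigr),
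\end{equation}
where $b_1$ and $b_2$ are the largest row norms of $\Gamma$ and $B^TB$.

Put $o_{ik}=\mu(C_{X_i}\cap C_{X_k})/p\in[0,1]$. Then $\Gamma_{ik}=o_{ik}/D-n^{-1}\sum_{l\le\ell}k_l^2Z_l(X_i,X_k)$. Let $M$ be the maximum degree and $\codeg(j,k)=(A^2)_{jk}$. The entries of $B$ differ from those of $A/D$ by at most $N/n$. Therefore
\begin{align*}
b_1&\le\frac1D\max_i\Bigl(1+\sum_{k\ne i}o_{ik}^2\Bigr)^{1/2}+\frac N{\sqrt n},\\
b_2&\le\frac1{D^2}\max_j\Bigl(\sum_k\codeg(j,k)^2\Bigr)^{1/2}+\frac{2NM/D+N^2}{\sqrt n}.
\end{align*}
A sum of independent $[0,1]$-valued variables with mean at most $a$ exceeds $t$ with probability at most $(ea/t)^t$. Hence the maximum $\xi$ of at most $n^2$ such sums satisfies
\begin{equation}\label{eq:max}
\mom\xi_{2q}\le C(a+\Lambda),\qquad\text{and}\qquad\mom\xi_{2q}\le C\Lambda^{1/4}\ \text{ if }a\le e^{-\Lambda^{3/4}}.
\end{equation}
The same holds if each sum has this form after a conditioning. In particular $\mom M_{2q}\le CD$. By \eqref{eq:dim}, the terms containing $N$ contribute at most $Cn^{-1/4}\le CD^{-1/4}$ to \eqref{eq:twice}.

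Suppose that $D>\Lambda^2$. Given $X_i$, the variables $o_{ik}$, $k\ne i$, are independent with mean $p$, so $\sum_{k\neq i}o_{ik}^2$ has mean at most $D$. Also $\sum_k\codeg(j,k)\le M^2$, so $\sum_k\codeg(j,k)^2\le M^3$. The leading terms in $b_1$ and $b_2$ thus contribute at most $C\sqrt{\Lambda/D}\le CD^{-1/4}$.

Suppose that $D\le\Lambda^2$, so that Lemma \ref{lem:caps} applies. Now $\sum_{k\ne i}o_{ik}^2$ has conditional mean at most $\kappa D+n^{-9}\le\exp(-\Lambda^{3/4})$. The same bound holds for the conditional mean of the codegree of a pair that is not close, and for the mean number of other points close to $X_j$. Let $\xi$ be the maximum of all these quantities. Separating $k=j$ and the points close to $X_j$ from the others gives
\[
\sum_k\codeg(j,k)^2\le(1+\xi)M^2+\xi M^2.
\]
By \eqref{eq:max} and the Cauchy--Schwarz inequality, the leading terms contribute at most $C\Lambda^{1/2}\Lambda^{1/8}/D\le CD^{-1/4}$. This proves \eqref{eq:B}.
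\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
If some $p<p_0$ is admissible, then by Lemma \ref{lem:caps}(c), with high probability all $G_p$ with $p\le p_0$ have an isolated vertex. It therefore suffices to consider the closed interval of admissible $p\ge p_0$. Choose a grid in this interval that contains both endpoints, has gaps at most $n^{-5}$, and has at most $n^5+2$ points. The values of $p$ at which the individual edges appear are uniform on $[0,1]$ and pairwise independent. With probability $1-O(1/n)$, no two of them are within $n^{-5}$ of each other. Every graph occurring in the interval then occurs at a grid point. With high probability, the conclusions of Lemmas \ref{lem:degrees} and \ref{lem:spectral} hold at all grid points.

We need two more events, which depend on $p$ only through $\ell$. First, the expected squared Frobenius norm of $V^*V-I$ is at most $CN^2/n$. By \eqref{eq:dim}, $\|V^*V-I\|\le n^{-1/4}$ with high probability. Second, the sets in (S3) form a class of VC dimension at most $C(d+1)^{8\ell}=n^{o(1)}$. For a class of VC dimension $v$, the expected maximal deviation of the empirical measure is at most $C\sqrt{v/n}$ \cite[Section 8.3]{HDP}. So with high probability the empirical measure of the $X_i$ is within $n^{-1/4}$ of $\mu$ on all these sets.

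Assume all these events, and fix a grid point at which $G_p$ has no isolated vertex. We check Definition \ref{def:sample} with $x_i=X_i$. Let $\mathsf a$ be the diagonal matrix with entries $\deg_i/D$, and let $\bar a$ be their mean. By Lemma \ref{lem:degrees}(a), these entries are at most $10$ and equal $1+O(D^{-1/8})$ outside $\cB$. The same lemma and \eqref{eq:dim} give $|\cB|N/n\le D^{-1/4}$. Hence $\bar a=1+O(D^{-1/8})$ and $\sum_i|\pi_i-1/n|\le CD^{-1/8}$, which gives (S3).

The isometry $f\mapsto(\sqrt{\pi_i}f_i)_i$ turns $S$ into $\tilde V=(\mathsf a/\bar a)^{1/2}V$. Since $\|\one_\cB V\|^2\le|\cB|N/n$, we have $\|\tilde V-V\|\le CD^{-1/8}$, and (S1) follows.

The same isometry turns $T$ into a symmetric matrix $\tilde T$ with $A/D=\mathsf a^{1/2}\tilde T\mathsf a^{1/2}$. By Jensen's inequality and Lemma \ref{lem:degrees}(b),
\[
\sum_{i\in\cB}\deg_i|(Tf)_i|^2\le\sum_{i\in\cB}\sum_ja_{ij}|f_j|^2\le\Lambda^{-1/2}\sum_j\deg_j|f_j|^2 .
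\]
As $\cB$ is empty unless $D\le\Lambda^2$, this shows that $\|\one_\cB\tilde T\|\le D^{-1/8}$. Consequently $\|(\mathsf a^{1/2}-I)\tilde T\|\le CD^{-1/8}$, and so $\|A/D-\tilde T\|\le CD^{-1/8}$. Together with Lemma \ref{lem:spectral} and the bound on $\tilde V-V$, this gives (S2).
\end{proof}

It remains to estimate the multipliers.

\begin{lemma}\label{lem:eig}
Let $\zeta$ be a coordinate of a uniform point of $\mathbb S^d$. Then $\tau_+\le k_1\le\tau_++d^{-1/2}$, and
\[
k_l=k_1\,\Ex\bigl(\tau+\ii\sqrt{1-\tau^2}\,\zeta\bigr)^{l-1}\qquad(l\ge1).
\]
In particular, $|k_l|\le k_1$ for all $l\ge1$.
\end{lemma}

\begin{proof}
Let $P_{l,d}$ be the Gegenbauer polynomial of $\Sp$, normalized by $P_{l,d}(1)=1$. Its differential equation and the identity $P_{l,d}'=\frac{l(l+d-2)}{d-1}P_{l-1,d+2}$ give
\[
\int_\tau^1P_{l,d}(t)(1-t^2)^{(d-3)/2}\,dt=\frac{(1-\tau^2)^{(d-1)/2}}{d-1}P_{l-1,d+2}(\tau).
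\]
By the Funk--Hecke formula, $k_l=k_1P_{l-1,d+2}(\tau)$. The stated expression is Laplace's integral for $P_{l-1,d+2}$ \cite[Chapter 2]{AH}.

The number $k_1$ is the mean of the first coordinate conditioned to be at least $\tau$. It is thus at least $\tau_+$ and nondecreasing in $\tau$. For $\tau\ge0$, log-concavity gives
\[
k_1-\tau=\int_0^\infty\frac{\Psi(\tau+s)}{\Psi(\tau)}\,ds\le\int_0^\infty\frac{\Psi(s)}{\Psi(0)}\,ds\le d^{-1/2},
\]
because the last integral is the mean absolute value of a coordinate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, first case]
We may assume $C_1\ge1$. Fix $\tau_0=1/(12C_1)$, and work on the event of Proposition \ref{prop:sample}. Consider a graph without isolated vertices, and let $p$ be the parameter that the proposition provides. Suppose that $\tau(p)\le\tau_0$. Then $\ell=0$, and Lemma \ref{lem:eig} gives
\[
\|T-\Pi\|\le C_1(\tau_0+d^{-1/2}+D^{-1/8})\le1/6
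\]
when $d_0$ and $n$ are large. By Proposition \ref{prop:expander}, $G_p$ is globally synchronizing.
\end{proof}

\section{Improvement when $d$ is sublogarithmic}\label{sec:low}

We now treat the case $\tau>\tau_0$. A cap of fixed angular radius has measure $e^{-O(d)}$, so $\tau\to1$ when $d=o(\log(1/p))$. Conditions (S1) and (S2) place the second eigenvalue of $T$ within $2\varepsilon$ of $k_1\ge\tau$. The spectral gap therefore tends to zero in this regime, and we use Theorem \ref{thm:criterion} instead of Proposition \ref{prop:expander}.

\begin{proof}[Proof of Theorem \ref{thm:main}, second case]
Let $p\ge p_0$ be as above, now with $\tau>\tau_0$. Put $L=L(p)$ and $\gamma=(1-\tau)/2$. Then $d\ge L^6$, and $L$ exceeds any given constant when $d_0$ and $n$ are large. By \eqref{eq:cap} and \eqref{eq:adm},
\[
4\gamma\ge1-\tau^2\ge p^{2/(d-1)}\ge L^{-2d/(5(d-1))},
\]
so $\gamma\ge L^{-3/7}$.

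The variable $\sqrt d\,\zeta$ is subgaussian with an absolute constant. For $0\le m\le\ell\le d^{1/3}$ we thus have
\[
\Bigl|\Ex\Bigl(1+\ii\,\frac{\sqrt{1-\tau^2}}{\tau}\,\zeta\Bigr)^m-1\Bigr|\le\Ex\,e^{m|\zeta|/\tau_0}-1\le Cd^{-1/6}\le C/L.
\]
By Lemma \ref{lem:eig}, $k_l=\tau^l(1+O(1/L))$ for $l\le\ell$. In particular $0<k_l\le(1-\gamma)k_{l-1}$ for $1\le l\le\ell$.

Next, $|\tau+\ii\sqrt{1-\tau^2}\,\zeta|^2\le1-\gamma$ when $\zeta^2\le1/2$, and $\p(\zeta^2>1/2)\le2^{-d/2}$ by \eqref{eq:cap}. Since $\ell\ge L^2-1$,
\[
\eta\le e^{-\gamma\ell/2}+2^{-d/2}\le e^{-L}.
\]
Finally $D\ge e^L$, so $C_1(\eta+D^{-1/8})\le e^{-L/9}$. All the hypotheses of Theorem \ref{thm:criterion} hold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simple}]
In the first part, $p_0^{-5/d}\le n^{5/d}\le(\log\log n)^{5/6}\le L(p_0)$. Hence all $p\ge p_0$ are admissible, and Theorem \ref{thm:main} applies to them. By Lemma \ref{lem:caps}(c), with high probability all three properties fail for every $p\le p_0$. A globally synchronizing graph is connected, and a connected graph has no isolated vertex, so the equivalence follows. For $np=\log n+t+o(1)$, Hu \cite[Theorem 1.1]{Hu} proves that $\p(G_p\text{ is connected})\to\exp(-e^{-t})$ uniformly in $d\ge3$. This gives the limit law.

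In the second part, $p^{-5/d}\le(\log n)^{5/31}\le L(p)$, so $p$ is admissible. By Lemma \ref{lem:degrees}(a), there are no isolated vertices.
\end{proof}

It remains to prove Theorem \ref{thm:criterion}. The rest of the paper is deterministic. We assume the hypotheses of that theorem and put
\[
\varepsilon=e^{-L/9},\qquad\delta=e^{-\sqrt L},\qquad\|F\|_*^2=\langle F,K^{-1}F\rangle\quad(F\in\cH_\ell).
\]
Note that $\|F\|\le\|F\|_*$. All numerical inequalities below hold for $L\ge L_0$, because
\[
\gamma\log(1/\delta)\ge L^{1/14}\qquad\text{and}\qquad\gamma\log(1/\varepsilon)\ge\tfrac19L^{1/14}\log(1/\delta).
\]

We use two tools to pass between the graph and the sphere. Beckner \cite{Bec} proved that the operator multiplying $\mathsf H_l$ by $r^l$ is a contraction from $L^2(\mu)$ to $L^a(\mu)$ whenever $a\ge2$ and $0\le r\le(a-1)^{-1/2}$. Since $k_l\le(1-\gamma)^l\le(1+\gamma)^{-l}$, this gives
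\begin{equation}\label{eq:hyper}
\|F\|_{L^{2+\gamma}(\mu)}\le\|F\|_*\qquad(F\in\cH_\ell).
\end{equation}
Next, call a function $\Phi\ge0$ on $\Sp$ \emph{tame} if every set $\{\Phi>t\}$, $t>0$, has the form in (S3). Integration over $t$ gives
\begin{equation}\label{eq:tame}
|\nu(\Phi\wedge h)-\mu(\Phi\wedge h)|\le h\varepsilon\qquad(\Phi\text{ tame},\ h>0).
\end{equation}

Fix a stable state $u$, with $w$ and $\lambda$ as in Lemma \ref{lem:stable}. We first put stability in a dual form.

\begin{lemma}\label{lem:dual}
For every $F\in\cH_\ell$,
\[
\sum_i\pi_i\frac{\im(\bar u_iF(x_i))^2}{\lambda_i+\varepsilon}\le\|F\|_*^2,\qquad\sum_i\pi_i\frac{|F(x_i)|^2}{\lambda_i+\varepsilon}\le2\|F\|_*^2 .
\]
In particular, $\sum_i\pi_i/(\lambda_i+\varepsilon)\le2$.
\end{lemma}

\begin{proof}
Let $a$ be the first sum, and put $v_i=\ii u_i\im(\bar u_iF(x_i))/(\lambda_i+\varepsilon)$. By \eqref{eq:stab} and (S2),
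\[
a=\sum_i\pi_i(\lambda_i+\varepsilon)|v_i|^2\ge\langle v,(T+\varepsilon)v\rangle\ge\|K^{1/2}S^*v\|^2.
\]
On the other hand, $a=\langle v,SF\rangle\le\|K^{1/2}S^*v\|\,\|F\|_*$. Hence $a\le\|F\|_*^2$. Adding this inequality for $F$ and $\ii F$ gives the second bound, and $F=1$ gives the last.
\end{proof}

Let $\nabla$ be $d^{-1/2}$ times the spherical gradient, and let $\Delta$ be $d^{-1}$ times the Laplace--Beltrami operator. Then $-\Delta$ multiplies $\mathsf H_l$ by $\omega_l=l(l+d-2)/d$, and $l/2\le\omega_l\le2l$ for $l\le\ell$. Define
\[
U=S^*u,\qquad W=KU,\qquad Y=-\Delta W,\qquad\cE=\langle U,Y\rangle=\sum_{l=1}^\ell\omega_lk_l\|U_l\|^2,
\]
where $U_l$ is the component of $U$ in $\mathsf H_l$. By (S2), $W$ approximates the local mean field:
\begin{equation}\label{eq:wW}
\|w-SW\|\le\varepsilon.
\end{equation}
Since $\|U\|\le2$ and $lk_l\le1/\gamma$, we have $\cE\le L/2$, $\|Y\|\le L/2$ and $\|SY\|\le L$.

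\begin{lemma}\label{lem:energy}
We have $\cE\le\delta^{1/5}$.
\end{lemma}

\begin{proof}
Write $r_s=(|W|^2+s^2)^{1/2}$. We bound $\mu(\re(\bar WY)/r_s)$ from above and from below, for a suitable small $s$.

\medskip\noindent\emph{Step 1: test functions.}
Extend $W$ to a harmonic polynomial on $\mathbb R^d$, and let $\partial_1,\dots,\partial_d$ be the Euclidean partial derivatives. If $F\in\mathsf H_l$, then $\partial_jF\in\mathsf H_{l-1}$ and $\sum_j\|\partial_jF\|^2=l(2l+d-2)\|F\|^2$. Therefore
\begin{equation}\label{eq:gain}
\begin{aligned}
\frac1d\sum_j\|\partial_jW\|_*^2&=\sum_{l=1}^\ell\frac{l(2l+d-2)}d\,\frac{k_l^2}{k_{l-1}}\|U_l\|^2\\
&\le(1-\gamma)\Bigl(1+\frac{\ell}{d-2}\Bigr)\cE\le\Bigl(1-\frac\gamma2\Bigr)\cE .
\end{aligned}
\end{equation}
The factor $1-\gamma/2$ is the source of the instability. Put $g=d^{-1}\sum_j|\partial_jW|^2\ge|\nabla W|^2$. By \eqref{eq:gain}, (S1) and \eqref{eq:hyper},
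\begin{equation}\label{eq:g}
\nu(g)\le L,\qquad\|g\|_{L^{1+\gamma/2}(\mu)}\le L.
\end{equation}

\medskip\noindent\emph{Step 2: stability on the sphere.}
Let
\[
\Phi_1=\frac{|\im(\bar W\nabla W)|^2}{r_\delta^3},\qquad\Phi_2=\frac{|\nabla W|^2}{r_\delta}.
\]
On the sphere, both numerators are polynomials of degree at most $4\ell$. Squaring the inequality $\Phi_m>t$ and clearing the denominator shows that both functions are tame. Both are at most $g/\delta$. We claim that
\begin{equation}\label{eq:Phi}
\mu(\Phi_1)\le(1-\gamma/2)\cE+\delta,\qquad\mu(\Phi_2)\le2\cE+\delta.
\end{equation}
For complex $a,z$, put
\[
\psi_1(a,z)=\frac{\im(\bar az)^2}{(|a|^2+\delta^2)^{3/2}},\qquad\psi_2(a,z)=\frac{|z|^2}{(|a|^2+\delta^2)^{1/2}}.
\]
These are nonnegative quadratic forms in $z$, and they are Lipschitz in $a$ with constant $5|z|^2/\delta^2$. We have $\Phi_m\le d^{-1}\sum_j\psi_m(W,\partial_jW)$, because the right side is a trace over all directions of $\mathbb R^d$ and the left side omits the normal direction. Since $3\varepsilon\le\delta^2$ and $\lambda_i\le1$,
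\begin{equation}\label{eq:lam}
\lambda_i+\varepsilon\le(\lambda_i^2+\delta^2)^{1/2}.
\end{equation}
Thus $\psi_1(w_i,z)\le\im(\bar u_iz)^2/(\lambda_i+\varepsilon)$ and $\psi_2(w_i,z)\le|z|^2/(\lambda_i+\varepsilon)$.

By \eqref{eq:wW}, $|w_i-W(x_i)|\le\sqrt\varepsilon$ outside a set of $\pi$-measure at most $\varepsilon$. Take $h=\varepsilon^{-1/2}$. Lemma \ref{lem:dual} with $F=\partial_jW$, together with \eqref{eq:gain} and \eqref{eq:g}, gives
\[
\nu(\Phi_m\wedge h)\le m(1-\gamma/2)\cE+5L\delta^{-2}\sqrt\varepsilon+h\varepsilon\qquad(m=1,2).
\]
By \eqref{eq:tame}, replacing $\nu$ by $\mu$ costs at most $h\varepsilon$. By \eqref{eq:g}, removing the truncation costs
\[
\mu\bigl((\Phi_m-h)_+\bigr)\le h^{-\gamma/2}\mu\bigl(\Phi_m^{1+\gamma/2}\bigr)\le\varepsilon^{\gamma/4}(L/\delta)^2 .
\]
The errors add up to at most $CL^2\delta^{-2}\varepsilon^{\gamma/4}\le\delta$, which proves \eqref{eq:Phi}.

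\medskip\noindent\emph{Step 3: the upper bound.}
Let $s\ge\delta$. Integrate by parts and use $|W|^2|\nabla W|^2=|\re(\bar W\nabla W)|^2+|\im(\bar W\nabla W)|^2$. This gives
\begin{align*}
\mu\Bigl(\frac{\re(\bar WY)}{r_s}\Bigr)&=\mu\Bigl(\frac{|\nabla W|^2}{r_s}-\frac{|\re(\bar W\nabla W)|^2}{r_s^3}\Bigr)\\
&=\mu\Bigl(\frac{|\im(\bar W\nabla W)|^2+s^2|\nabla W|^2}{r_s^3}\Bigr)\le\mu(\Phi_1)+\sigma(s),
\end{align*}
where $\sigma(s)=\mu(s^2|\nabla W|^2/r_s^3)$. This last term comes from the region where $W$ is small, and we control it by averaging over scales. Since $\int_\delta^\infty s\,r_s^{-3}\,ds=1/r_\delta$,
\[
\int_\delta^{\sqrt\delta}\sigma(s)\,\frac{ds}s\le\mu(\Phi_2),\qquad\text{while}\qquad\int_\delta^{\sqrt\delta}\frac{ds}s=\frac{\sqrt L}2 .
\]
So we can fix $s\in[\delta,\sqrt\delta]$ with $\sigma(s)\le2(2\cE+\delta)/\sqrt L\le\gamma\cE/4+\delta$. With $\Phi_3=\re(\bar WY)/r_s$, we obtain from \eqref{eq:Phi} that
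\begin{equation}\label{eq:upper}
\mu(\Phi_3)\le(1-\gamma/4)\cE+2\delta.
\end{equation}

\medskip\noindent\emph{Step 4: the lower bound.}
The map $\phi(a)=a/(|a|^2+s^2)^{1/2}$ is $s^{-1}$-Lipschitz on $\mathbb C$. By \eqref{eq:lam},
\[
|u_i-\phi(w_i)|=1-\frac{\lambda_i}{(\lambda_i^2+s^2)^{1/2}}\le\frac s{(\lambda_i^2+s^2)^{1/2}}\le1\wedge\frac s{\lambda_i+\varepsilon}.
\]
Lemma \ref{lem:dual} gives $\|u-\phi(w)\|^2\le2s$. Now $\cE=\langle u,SY\rangle$ and $\nu(\Phi_3)=\langle\phi(SW),SY\rangle$, so \eqref{eq:wW} yields
\[
|\cE-\nu(\Phi_3)|\le L(\sqrt{2s}+\varepsilon/\delta).
\]
The positive and negative parts of $\Phi_3$ are tame. Also $|\Phi_3|\le|Y|$, and the second moment of $|Y|$ is at most $L^2$ under both $\mu$ and $\nu$. Truncating at $h=\varepsilon^{-1/2}$ and using \eqref{eq:tame}, we get $|\nu(\Phi_3)-\mu(\Phi_3)|\le2h\varepsilon+2L^2/h$. Altogether,
\[
\mu(\Phi_3)\ge\cE-2L\delta^{1/4}.
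\]
Comparison with \eqref{eq:upper} gives $\gamma\cE/4\le3L\delta^{1/4}$, and the lemma follows.
\end{proof}

Lemma \ref{lem:energy} shows that a stable state is almost constant. As in \cite{KST,ABKSST}, we finish by ruling out a small exceptional set. Here the expansion of small sets comes from \eqref{eq:hyper}.

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Let $z=\mu(W)$. Then $\|W-z\|^2=\sum_{l\ge1}k_l^2\|U_l\|^2\le2\cE$. By Lemma \ref{lem:energy}, (S1) and \eqref{eq:wW}, we have $\|w-z\|\le2\delta^{1/10}$. Lemma \ref{lem:dual} and Jensen's inequality give $\|w\|\ge\sum\pi_i\lambda_i\ge1/2-\varepsilon$, so $|z|\ge1/3$. After a global rotation of the phases we may assume $z>0$. By \eqref{eq:proj}, the set
\[
J=\{i:\re u_i<1/2\}=\{i:|u_i-1|>1\}
\]
satisfies $\pi(J)\le36\|w-z\|^2\le144\,\delta^{1/5}$.

Let $F\in\cH_\ell$ be real with $\|F\|_*\le1$, and now take $h=\delta^{-1/10}$. The function $F^2$ is tame. By (S1), \eqref{eq:tame} and \eqref{eq:hyper},
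\begin{align*}
\sum_{i\in J}\pi_iF(x_i)^2&\le h\pi(J)+\nu(F^2)-\nu(F^2\wedge h)\\
&\le h\pi(J)+(h+1)\varepsilon+\mu\bigl((F^2-h)_+\bigr)\\
&\le144\,\delta^{1/10}+(h+1)\varepsilon+\delta^{\gamma/20}\le1/5.
\end{align*}
Thus $\|\one_JSK^{1/2}\|^2\le1/5$. By (S2), every real $f$ supported on $J$ satisfies
\begin{equation}\label{eq:small}
\langle f,Tf\rangle\le(1/5+\varepsilon)\|f\|^2.
\end{equation}

Consider the convex set $\Omega=\{a\in\mathbb C:|a|\le1,\ \re a\ge1/2\}$, and let $f_i=\dist(u_i,\Omega)$. This function is nonnegative and supported on $J$. If $a$ is the point of $\Omega$ nearest to $w_i$, then $|a|\ge1/2$ and $a/|a|\in\Omega$. By \eqref{eq:proj} and the convexity of the distance to $\Omega$,
\[
f_i\le4\dist(w_i,\Omega)\le4(Tf)_i .
\]
Hence $\|f\|^2\le4\langle f,Tf\rangle$, and \eqref{eq:small} forces $f=0$. All phases can therefore be taken in $[-\pi/3,\pi/3]$.

At a vertex $i$ with the largest phase, the equation $\sum_ja_{ij}\sin(\theta_i-\theta_j)=0$ now shows that all neighbours of $i$ have the same phase as $i$. By (S1) and (S2), the second eigenvalue of $T$ is at most $k_1+2\varepsilon<1$, so $G$ is connected. It follows that $u$ is constant.
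\end{proof}

\end{document}
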